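# A Counting Argument and a Counterexample for the Convergence of the Surrogate Dual Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland, Eberhard and Tsoukalas introduced a trust region algorithm, SDTR, for the surrogate dual of a mixed integer linear program. We give a short counting proof that it stops after finitely many steps. As their proof does, we assume that a level set is bounded and that each bound update shrinks the search interval by a fixed factor. For pure integer programs nothing more is needed. With continuous variables we also assume that only finitely many trial objective values are used between updates, and the non-terminating alternative in their theorem then disappears. An example with four variables shows that this last assumption cannot be dropped: without it, the theorem as stated in their preprint is false.

## 1 Introduction

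The problem we start from is

$$\min\{cx \mid Ax\ge b,\ x\in X\}, \tag{MIP}$$

where $X$ consists of the points of a polyhedron whose coordinates in a prescribed set are integers. Let $S^n$ be the unit simplex of multipliers for the rows of $A$. The surrogate dual has value

$$v(SD):=\sup_{u\in S^n}\ \inf\{cx\mid u(Ax-b)\ge 0,\ x\in X\}.$$

To compare this number with a *trial value* $\alpha$, put $X(\alpha):=\{x\in X\mid cx\le\alpha\}$ and solve

$$V_\alpha(u):=\max\{u(Ax-b)\mid x\in X(\alpha)\}. \tag{$P(\alpha,u)$}$$

Directly from the definitions, $v(SD)\ge\alpha$ if $V_\alpha(u)<0$ for some $u\in S^n$, and $v(SD)\le\alpha$ if $V_\alpha\ge0$ throughout $S^n$.

Sarin, Karwan and Rardin [10] and Kim and Kim [5] combine this test with subgradient searches, and cutting plane methods for the surrogate dual are reviewed in [9]. Boland, Eberhard and Tsoukalas [3] search with a piecewise affine model inside a box, and allow $\alpha$ to change during the search. Such box methods go back to [8]. Their asymptotic convergence for a fixed objective is studied in [6, 7].

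The main theorem of [3], its Theorem 2, asserts a dichotomy. Either SDTR stops with bounds on $v(SD)$ at most $\varepsilon$ apart, or it remains at some $\alpha_k=v(SD)$ while the model values tend monotonically to zero. The second case is excluded for pure integer programs, provided each subproblem supplies a new subgradient. The proof, the only one we know of, uses epi-convergence, Attouch's theorem, semismoothness and two estimates adapted from [6]. All our references to [3] are to the preprint, which we have not compared with the journal version.

Our proof rests on three observations.

1. The model can be wrong at most once for each solution set of the subproblem, and a fixed $X(\alpha)$ has finitely many such sets.
2. Once the model is right at every point tested, the box grows until it no longer binds.
3. An exact step inside the box yields a negative value of $V_\alpha$, which forces a bound update unless $X(\alpha)$ grows.

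The first is the classical reason why decomposition methods terminate [2], and a form of it appears for pure integer programs in Proposition 2 of [3]. Here it also controls the radius, so no descent estimate or limiting argument is needed.

We assume boundedness and a fixed rate of interval reduction, as the proof in [3] does. Under these assumptions we prove the pure integer statement in full, without the proviso on subgradients. **We do not prove the mixed integer statement for unrestricted trial values, because it is false** (Proposition 1). We prove it, with the stronger conclusion of finite termination, when finitely many trial values are used between bound updates.

Section 2 states the algorithm and the assumptions. Sections 3 and 4 contain the whole proof. Section 5 treats particular rules for the trial values and gives the counterexample.

## 2 Stating the Algorithm and Its Assumptions

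The algorithm keeps bounds $\underline\alpha\le v(SD)\le\bar\alpha$, a radius $\Delta$, and the set $Y$ of all subproblem solutions found so far. In iteration $k$ its model is the convex function

$$\underline V_k(u):=\max\{u(Ax-b)\mid x\in Y\cap X(\alpha_k)\}\le V_{\alpha_k}(u),$$

formed from the current $Y$. The parameters satisfy $\varepsilon>0$, $0<\gamma<1<\bar\gamma$ and $0<\xi<\frac14$. Subproblems are solved exactly, with ties broken arbitrarily. If $X(\alpha)$ is empty, then $V_\alpha=-\infty$ and nothing is stored.

**Algorithm SDTR** [3]

**Step 0.** Choose the initial bounds, $\alpha_1\in(\underline\alpha,\bar\alpha)$, $u_1\in S^n$ and $\Delta>0$. Put $Y:=\emptyset$ and $k:=1$.

**Step 1.** Stop if $\bar\alpha-\underline\alpha\le\varepsilon$. Otherwise add a solution $x_k$ of $P(\alpha_k,u_k)$ to $Y$.

**Step 2.** If $V_{\alpha_k}(u_k)<0$, put $\underline\alpha:=\alpha_k$. Failing that, if some $x\in Y$ has $Ax\ge b$ and $cx<\bar\alpha$, lower $\bar\alpha$ to the least such $cx$. If a bound has changed, put $u_{k+1}:=u_k$ and go to Step 4.

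**Step 3.** Find a minimizer $u^*$ and the minimum $\beta^*$ of $\underline V_k$ on $\{u\in S^n\mid \|u-u_k\|_\infty\le\Delta\}$.

(a) If $\beta^*\ge0$ and $u^*$ minimizes $\underline V_k$ on all of $S^n$, put $\bar\alpha:=\alpha_k$ and $u_{k+1}:=u^*$, and go to Step 4.

(b) Otherwise add a solution $z$ of $P(\alpha_k,u^*)$ to $Y$ and compute

$$\rho:=\max\left\{\frac{V_{\alpha_k}(u_k)-V_{\alpha_k}(u^*)}{V_{\alpha_k}(u_k)-\beta^*},\,0\right\}.$$

Multiply $\Delta$ by $\bar\gamma$ if $\rho\ge\frac34$ and $\|u^*-u_k\|_\infty=\Delta$. Multiply it by $\gamma$ if $\rho\le\frac14$. If $\rho<\xi$, repeat Step 3. Otherwise put $u_{k+1}:=u^*$.

**Step 4.** Choose $\alpha_{k+1}\in(\underline\alpha,\bar\alpha)$, increase $k$ by one and return to Step 1.

We call an execution of Step 3(b) a *trial*. It is *accepted* if $\rho\ge\xi$ and *rejected* otherwise. The bounds remain valid by the test in Section 1 and because $v(SD)\le cx$ for every feasible $x$. A second form of Step 3(a) in [3] lowers $\bar\alpha$ whenever $\min_{S^n}\underline V_k\ge0$. Everything below holds for both forms.

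We use the following assumptions.

**(A1)** $X(\bar\alpha)$ is bounded for the initial $\bar\alpha$.

**(A2)** Either all variables are integer, or every sequence of consecutive iterations without a bound update uses only finitely many distinct trial values.

**(A3)** The initial bounds are finite, and there is a $q<1$ such that each bound update multiplies $\bar\alpha-\underline\alpha$ by at most $q$.

Assumption (A1) is made in Lemma 6 of [3], and (A3) is the premise with which the proof of Theorem 2 there begins. Only the mixed integer part of (A2) is new.

Under (A1), each $X(\alpha_k)$ is a finite union of polytopes, one for each assignment of the integer variables, so its convex hull is a polytope. If all variables are integer, the sets $X(\alpha_k)$ are subsets of one finite set.

## 3 On the Eventual Exactness of the Model

The first lemma, essentially Lemma 2 of [3], records what is known when Step 3(a) does not apply.

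**Lemma 1** *In every trial $\beta^*<V_{\alpha_k}(u_k)$, so $\rho$ is well defined. If $\|u^*-u_k\|_\infty<\Delta$, then $\beta^*<0$.*

**Proof.** A minimizer of $\underline V_k$ in the interior of the box is a local minimizer on $S^n$, hence a global one by convexity. If $u^*$ is interior, the failure of the test in Step 3(a) therefore gives $\beta^*<0$.

Since $x_k\in Y$ and Step 2 changed no bound, $\beta^*\le\underline V_k(u_k)=V_{\alpha_k}(u_k)$ and $V_{\alpha_k}(u_k)\ge0$. If $\beta^*=V_{\alpha_k}(u_k)$, then $u_k$ is an interior minimizer. The global minimum is then $\beta^*\ge0$, and Step 3(a) would have applied. ■

**Lemma 2** *Assume (A1). Suppose that a run makes infinitely many trials and that, from some point on, only finitely many distinct sets $X(\alpha_k)$ occur. Then all but finitely many trials are accepted and have $V_{\alpha_k}(u^*)<0$.*

**Proof.** Label each trial by the set of all solutions of $P(\alpha_k,u^*)$. This set is the intersection of $X(\alpha_k)$ with a face of the polytope $\operatorname{conv}X(\alpha_k)$, so only finitely many labels occur.

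If a trial repeats the label of an earlier one, the point stored by the earlier trial solves $P(\alpha_k,u^*)$. That point already lies in $Y\cap X(\alpha_k)$, and so

$$\beta^*=\underline V_k(u^*)=V_{\alpha_k}(u^*).$$

Hence from some point on every trial satisfies this equation, has $\rho=1$, is accepted, and does not reduce $\Delta$.

From then on, each trial with $\|u^*-u_k\|_\infty=\Delta$ multiplies $\Delta$ by $\bar\gamma$. Such a trial requires $\Delta\le1$, since $S^n$ has diameter at most $1$, so there are only finitely many of them. For the remaining trials, Lemma 1 gives $V_{\alpha_k}(u^*)=\beta^*<0$. ■

## 4 Termination Analysis for Algorithm SDTR

**Theorem 1** *Assume (A1).*

1. *Every iteration of SDTR contains finitely many trials.*
2. *If (A2) holds, a run that does not stop updates its bounds infinitely often.*
3. *If (A2) and (A3) hold, SDTR stops after finitely many iterations, with $\underline\alpha\le v(SD)\le\bar\alpha$ and $\bar\alpha-\underline\alpha\le\varepsilon$.*

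**Proof.** An endless iteration would contain infinitely many rejected trials with a single set $X(\alpha_k)$, contrary to Lemma 2. This proves part 1.

For part 2, suppose that a run does not stop and has only finitely many bound updates. By part 1 it has infinitely many iterations, and every sufficiently late one ends with an accepted trial. By (A2), only finitely many sets $X(\alpha_k)$ occur. For all large $k$ we then have

$$V_{\alpha_k}(u_{k+1})<0\le V_{\alpha_{k+1}}(u_{k+1}).$$

The first inequality is Lemma 2, and the second holds because Step 2 of iteration $k+1$ makes no update. The sets $X(\alpha)$ are nested, so $X(\alpha_k)\subsetneq X(\alpha_{k+1})$ for all large $k$. This is impossible with finitely many sets.

For part 3, (A3) permits only finitely many updates before the interval has length at most $\varepsilon$. Part 2 then shows that the run stops. ■

Part 1 shows that the second alternative in Theorem 2 of [3], an endless loop within one iteration, never occurs under (A1), however the trial values are chosen.

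## 5 Particular Rules and a Counterexample

### 5.1 Rules That Terminate

Two rules are implemented in [3]. Both start at $\alpha_1=0.9\underline\alpha+0.1\bar\alpha$.

- The *bisection rule* (SDTRB there) takes the midpoint after a bound update, and keeps $\alpha_k$ after an accepted trial.
- The *interleaving rule* takes $0.9\underline\alpha+0.1\bar\alpha$ after a bound update, and $0.9\underline\alpha+0.1\alpha_k$ after an accepted trial.

Neither rule guarantees (A3) on its face. For instance, a stored feasible point might lower $\bar\alpha$ only slightly. The next lemma takes the place of (A3).

**Lemma 3** *Let the initial bounds be finite, and fix one of the two bounds. It is updated only finitely often if either (i) all sufficiently late trial values are at distance at least some $\delta>0$ from its current value, or (ii) all trial values lie in a finite set.*

**Proof.** There are three kinds of update, two in Step 2 and one in Step 3(a). Of two successive updates of the same kind, the second moves its bound to or past a trial value $\alpha_j$ chosen after the first. This is clear for the two kinds that set a bound equal to $\alpha_k$. For the other kind, the first update leaves $\bar\alpha\le cx'$ for every stored feasible $x'$. The point $x$ used by the second was therefore stored in a later iteration $j$, and $cx\le\alpha_j$.

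Under (i), the bound eventually moves by at least $\delta$ from each such update to the next, although it is monotone and confined to the initial interval. Under (ii), each such move removes a further member of the finite set from $(\underline\alpha,\bar\alpha)$. Either way, each kind of update to this bound occurs finitely often. ■

**Corollary 1** *Assume (A1) and finite initial bounds. SDTR stops after finitely many iterations in each of these cases:*

1. *the bisection rule is used;*
2. *the interleaving rule is used and all variables are integer;*
3. *the trial values are integer multiples of $\varepsilon$, and otherwise arbitrary.*

**Proof.** In each case (A2) holds. A run that does not stop thus has infinitely many updates, while $\bar\alpha-\underline\alpha>\varepsilon$ throughout. In case 1 the trial values stay at least $\varepsilon/10$ from both bounds, and in case 3 they lie in a finite set. Both conclusions contradict Lemma 3.

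In case 2 we always have $\alpha_k\le\bar\alpha-0.9\varepsilon$. Only finitely many sets $X(\alpha_k)$ occur in the whole run, so by Lemma 2 every sufficiently late accepted trial has $V_{\alpha_k}(u_{k+1})<0$. As $\alpha_{k+1}<\alpha_k$, the next iteration updates $\underline\alpha$. Eventually, then, at most one accepted trial separates consecutive updates, which gives $\alpha_k\ge\underline\alpha+0.01\varepsilon$. Lemma 3 again gives a contradiction. ■

Case 3 is always available, since an open interval longer than $\varepsilon$ contains a multiple of $\varepsilon$. Any rule can therefore be made to terminate by rounding.

### 5.2 A Run That Does Not Terminate

Nonsmooth trust region methods are known to stall when their models lack information about nearby pieces of the objective [1, 4]. In the example below SDTR collects that information, but loses it whenever $\alpha$ decreases. The problem is

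$$\min\{t\mid y_i+t\ge0\ (i=1,2,3),\ \ t\ge0,\ \ (y,t)\in X\}, \tag{E}$$

$$X:=\{(y,t)\mid y\in\{0,1\}^3,\ y_1+y_2+y_3=1,\ -1\le t\le1\}.$$

Write $u=(\lambda_1,\dots,\lambda_4)$, and let $e_1,e_2,e_3$ be the three possible values of $y$. The point $(e_i,t)$ contributes $\lambda_i+t$ to the model. For $|\alpha|\le1$,

$$V_\alpha(u)=\max\{\lambda_1,\lambda_2,\lambda_3\}+\alpha,$$

and every solution of $P(\alpha,u)$ has $t=\alpha$. Thus $\min_{S^4}V_\alpha=\alpha$ and $v(SD)=0$.

**Proposition 1** *Apply SDTR to (E) with the parameters $\varepsilon=0.05$, $\gamma=\frac12$, $\bar\gamma=2$, $\xi=10^{-4}$ of [3], starting from*

$$\underline\alpha=-\tfrac18,\qquad \bar\alpha=0,\qquad u_1=(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\qquad \Delta=\tfrac18.$$

*Let the trial values be any strictly decreasing sequence in $(-\frac18,0)$, such as the one given by the interleaving rule. However ties are broken, the algorithm never updates a bound and never stops, and $\alpha_k\ne v(SD)$ for all $k$.*

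**Proof.** We show by induction that iteration $k$ begins with the initial bounds, with radius $\Delta_k=2^{-k-2}$, and with

$$u_k=(p_k,p_k,p_k,1-3p_k),\qquad p_k=\tfrac{11}{48}+\tfrac16\Delta_k.$$

This holds for $k=1$. Suppose it holds for $k$.

No update can occur in iteration $k$. Indeed, $V_{\alpha_k}(u_k)=p_k+\alpha_k>0$, every stored point has $t<0$ and is infeasible, and the model takes the negative value $\alpha_k$ at $(0,0,0,1)$.

Points stored in earlier iterations have $t>\alpha_k$, so they do not enter the model. Every component of $u_k$ exceeds $\Delta_k$. The step $d=u^*-u_k$ is therefore restricted only by the radius and by $d_1+d_2+d_3+d_4=0$. Exactly three trials take place.

*First trial, radius $\Delta_k$.* By symmetry we may take the model to be $\lambda_1+\alpha_k$. Every minimizer has $d_1=-\Delta_k$, whence $d_2+d_3=\Delta_k-d_4\ge0$. So $V_{\alpha_k}$ does not decrease, $\rho=0$, and the radius is halved. The new point has $y\ne e_1$, say $y=e_2$.

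*Second trial, radius $\Delta_k/2$.* The model is $\max\{\lambda_1,\lambda_2\}+\alpha_k$, and the unique minimizing step is $d=\frac12\Delta_k(-1,-1,1,1)$. Again $\rho=0$ and the radius is halved. The new point has $y=e_3$.

*Third trial, radius $\Delta_k/4$.* The model now equals $V_{\alpha_k}$. Since $d_1+d_2+d_3=-d_4\ge-\Delta_k/4$, the unique minimizing step is $d=\frac1{12}\Delta_k(-1,-1,-1,3)$. It has $\rho=1$ and reaches the boundary of the box, so it is accepted and the radius doubles.

Hence $\Delta_{k+1}=\Delta_k/2$ and $p_{k+1}=p_k-\frac1{12}\Delta_k=\frac{11}{48}+\frac16\Delta_{k+1}$, which completes the induction. Finally, $\alpha_k<0=v(SD)$. ■

This run satisfies (A1), and satisfies (A3) vacuously, yet neither alternative of Theorem 2 in [3] holds. The proof there infers from $\Delta\to0$ that $\liminf\rho\ge1$, whereas here the ratios repeat $0,0,1$ forever. The experiments in [3] use only binary variables and are not affected.

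**Remark 1** Section 4 of [3] also mentions the choice $\alpha_{k+1}:=cx_k$ after an accepted trial. Suppose the solver always returns a vertex of one of the polytopes that make up $X(\alpha_k)$. Such a vertex either has $cx=\alpha_k$ or is one of the finitely many vertices of the polytopes that make up the initial $X(\bar\alpha)$. So (A2) holds, and Theorem 1 applies.

With an arbitrary solver this choice can also fail, even though the newest point stays in the model. In (E), add a binary variable $w$ with $t\ge w-1$ to $X$, and replace $t$ by $w-\frac18$ in the four dualized constraints. Still $v(SD)=0$. For $-1\le\alpha<0$ we have $w=0$ and $V_\alpha(u)=\max\{\lambda_1,\lambda_2,\lambda_3\}-\frac18$, and any $t\in[-1,\alpha]$ is optimal. Fix a strictly decreasing sequence $\alpha_k$ in $(-\frac18,0)$. Let the solver return $t=\alpha_k$ in rejected trials, and $(y,t)=(e_1,\alpha_{k+1})$ in Step 1 and in accepted trials. Each iteration again begins with a one-piece model, so the run of Proposition 1 is repeated, now with $\alpha_{k+1}=cx_k=cz$ for the accepted $z$.

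**Remark 2** Some condition in the role of (A3) is needed even for pure integer programs. Make $t$ integer in (E), keep the initial bounds and $\varepsilon$ of Proposition 1, and start at $u_1=(0,0,0,1)$. Let the trial values increase strictly within $(-\frac18,-\frac1{16})$. Every iteration raises $\underline\alpha$, but the interval always has length greater than $\frac1{16}>\varepsilon$.

## 6 Further Questions

Lemma 2 counts faces of polytopes, so it gives no polynomial bound on the number of trials. It also uses the fact that stored points are never deleted. It would be useful to know which deletion strategies preserve finite termination, and whether resetting the radius when $\alpha$ changes can replace (A2).
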